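# Entanglement Path Selection Against Attackers That React: Regret Relative to the Best Adaptive Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who routes entanglement past an attacker learns only whether its own path was hit. Existing guarantees compare the user with the best fixed path, which can lose a constant fraction of all slots to an adaptive strategy once the attacker has memory. We compete with the best adaptive strategy that knows the attacker's law and the success rates. The attacker hits one path per slot. Its next target follows an unknown, time-invariant law that depends on its last target and on the user's last path. Our upper bounds assume a known bound on the span of the optimal value function, and include the usual additive cost of learning success rates that are linear in known features.

The main result is $\tilde O(\sqrt T)$ regret, with factors polynomial in the number of paths, the span and a mixing time. It holds when the attacker reacts arbitrarily to a hit and, after a miss, randomizes between a mixing Markov move and a response to the user's path. Without this structure we obtain $\tilde O(T^{2/3})$, and we show that no smaller exponent is possible with polynomial factors. If the attacker may also keep $O(\log T)$ hidden states, the regret can be $\Omega(T/\log^2T)$. The results are statistical, and the algorithm is not computationally efficient.

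## I. Introduction

A Quantum Data Network (QDN) teleports data qubits over entanglement built hop by hop. In each slot, the user chooses a path and divides the repeaters' qubits among its links. The success rates are unknown, and an attacker may disrupt the chosen path.

Huang, Wang and Xu [1] posed the problem of maximizing the number of successful connections in this setting. They state a regret bound of $O(T^{3/4}\sqrt{\log T})$ against the best fixed path in hindsight. Their simulations use two kinds of attacker. One moves among the paths as a Markov chain, and the other attacks the path that the user has just taken.

Against such attackers, matching the best fixed path does not maximize the number of successes. Take two perfect paths. If the attacker follows the user, tossing a coin has sublinear regret in the sense of [1] and succeeds half the time, while alternating succeeds in every slot after the first. If the attacker ignores the user and switches paths with probability $0.9$, a fixed path succeeds half the time and an adaptive strategy succeeds 90% of the time.

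Competing with adaptive strategies is a partially observable control problem. A slot reveals one bit about the target. Locating the attacker for certain means being hit, which costs the slot and may change the attacker's next move. Methods that pay for such information by separate exploration give regret $T^{2/3}$. We show that, for a large class of reacting attackers, the hits suffered while trying to avoid them are informative enough. Our contributions are as follows.

- We give an algorithm, RenewalUCB, with regret $\tilde O(\Lambda R^2\tau^{3/2}\sqrt T)$ plus the cost of learning the allocations (Theorem 1). Here $R$ is the number of paths, $\Lambda$ bounds the span and $\tau$ is a mixing time. It covers *separable* attackers, a class that contains both stationary attackers of [1] and allows any reaction to a hit.
- The proof rests on a structural result (Lemma 5). The law of the first hit is a high-degree polynomial in the unknown transitions, and there are exponentially many path sequences. A renewal equation nevertheless makes this law as easy to learn as a linear model of polynomial dimension.
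- We determine what happens outside this class. For arbitrary dependence on the last target and last path, with bounded span, the best exponent attainable with polynomial factors is $2/3$. With hidden memory it is $1$ (Theorems 2 and 3).

The guarantee in [1] is stated for arbitrary attack sequences. Ours assumes a time-invariant attacker and in return uses the strongest benchmark that has the user's feedback.

## II. Related Work

**Entanglement Routing.** Most routing protocols take the link success rates as known [2]. Unknown rates and path attacks were combined in [1]. Bell et al. [3] let a router and an attacker both run EXP3 and compare the outcome with the minimax value of the one-slot game. Neither benchmark exploits the attacker's memory. Planning against a Markov target with a known law is a classical topic of search theory [4].

**Multi-armed Bandits.** Arora, Dekel and Tewari [5] explained why ordinary regret is inadequate against reacting opponents. Ortner et al. [6] obtain $\sqrt T$ regret against the optimal policy when arms are independent Markov chains and the played arm shows its state. For one hidden chain shared by all arms, Zhou et al. [7] obtain $\tilde O(T^{2/3})$. Xiong et al. [8] obtain the same rate for a class of partially observable Markov decision processes (POMDPs).

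Russo, Metelli and Restelli [9] reach $\tilde O(\sqrt T)$ when all transition probabilities are positive and each action's observation matrix has full column rank. The rank condition fails here whenever $R\ge3$. For episodic POMDPs that are revealing only over several steps, optimistic maximum likelihood gives $T^{2/3}$ [10], and this exponent is tight in general [11]. We know of no earlier $\sqrt T$ bound with polynomial factors for our problem, even for an attacker that ignores the user.

We borrow likelihood confidence sets from [10], the use of the span from [12], and a counting argument from Russo and Van Roy [13]. Theorem 2 adapts the exploration analysis of [10]. The lower bounds adapt the weak-signal combination lock of [11] and the parity construction of Mossel and Roch [14]. The main new ingredient is Lemma 5.

## III. Background

*1) Detecting attacks.* Teleportation needs both the data qubit and a classical message. As in [1], we assume that interference with either can be told apart from an ordinary failure to establish entanglement.

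*2) First passages.* A visit of a Markov chain to a set can be decomposed according to the first visit [15]. This gives a triangular linear system, the renewal equation, which links visit probabilities to first-visit probabilities. We apply it to a set that moves with the user.

*3) Ridge regression.* We use Theorem 2 and Lemmas 11 and 12 of [16]. Let the vectors $\phi_t$ be predictable with $\|\phi_t\|\le1$. Let $Y_t\in[0,1]$ have conditional mean $\langle\phi_t,w^*\rangle$, where $\|w^*\|\le W$. Put $\Sigma_t=I+\sum_{s<t}\phi_s\phi_s^\top$ and $\hat w_t=\Sigma_t^{-1}\sum_{s<t}\phi_sY_s$, and suppose $\log\det\Sigma_{T+1}\le\Gamma$. With probability at least $1-1/T$, for all $t$,
$$\|\hat w_t-w^*\|_{\Sigma_t}\le\alpha:=W+\sqrt{\Gamma+2\log T}.\tag{1}$$
Moreover, $\sum_t\|\phi_t\|^2_{\Sigma_t^{-1}}\le2\Gamma$, and $\Sigma_s^{-1}\preceq(\det\Sigma_t/\det\Sigma_s)\,\Sigma_t^{-1}$ for $s\le t$.

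## IV. System Model

### A. Network Architecture

There are $R\ge2$ candidate paths. At the start of slot $t$ the user sees a network state $c_t$, such as "busy" or "idle". These states are i.i.d. from an unknown law $\nu$ on a finite set $\mathcal C$. The state determines a nonempty finite set $\mathcal X_r(c_t)$ of qubit allocations on each path $r$.

If path $r$ is not attacked, allocation $x$ succeeds with unknown probability $h_r(x)=\langle\phi(r,x),w^*\rangle$. The features are known, $\|\phi\|\le1$ and $\|w^*\|\le W$. This covers indicator features and, after scaling, the neural tangent representation in [1, Lemma 1]. Let $\Gamma$ bound $\log\det(I+\sum_{t\le T}\phi_t\phi_t^\top)$ over all feature sequences, and define
$$\mathcal A_T=\big(W\sqrt\Gamma+\Gamma+\sqrt{|\mathcal C|}\big)\sqrt T .$$
For features of fixed dimension, $\Gamma=O(\log T)$. The notation $\tilde O$ hides powers of $\log(RT\tau)$.

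### B. Problem Formulation

In slot $t$ the attacker has a hidden target $j_t\in[R]$, and the user picks $(r_t,x_t)$. If $r_t=j_t$, the slot is a *hit* and $Y_t=0$. Otherwise it is a *miss* and $Y_t\sim\mathrm{Bernoulli}(h_{r_t}(x_t))$. The user sees $Y_t$ and whether it was hit. The next target is drawn from an unknown kernel:
$$j_{t+1}\sim K(j_t,r_t;\cdot).$$
We call this a *first-order* attacker. The law of $j_1$ is arbitrary.

**Definition 1.** The attacker is *separable with mixing time $\tau$* if there are $\rho\in[0,1]$ and stochastic matrices $P,Q,C$ such that
$$K(i,r;\cdot)=\begin{cases}(1-\rho)P(i,\cdot)+\rho\,Q(r,\cdot),& i\ne r,\\ C(i,\cdot),& i=r,\end{cases}\tag{2}$$
and any two rows of $((1-\rho)P)^\tau$ are within $\ell_1$ distance $1$.

All of $\rho,P,Q,C$ are unknown. The matrix $C$ is unrestricted, so the attacker may, for example, dwell on a path where it has found the user.

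**Objective:** maximize $\mathbb E\sum_{t\le T}Y_t$.

## V. Algorithm Design

### A. Bandits Against a Reacting Attacker

**Optimal Benchmark.** Let $\mathrm{OPT}$ be the largest expected number of successes of any history-dependent strategy that knows $K$, $h$, $\nu$ and the law of $j_1$. That strategy gets the same kind of feedback as the user, and the attacker reacts to its choices.

**Regret.** We define $\mathrm{Regret}(T)=\mathrm{OPT}-\mathbb E\sum_tY_t$.

Given a kernel, a law $\nu$ and a reward table $u(c,r)\in[0,1]$, let $V_m(b)$ be the optimal reward over $m$ slots when the first target has law $b$. Then $V_0=0$ and
$$V_m(b)=\sum_c\nu(c)\max_r\Big[(1-b(r))\big(u(c,r)+V_{m-1}(b^r)\big)+b(r)V_{m-1}(K(r,r;\cdot))\Big].\tag{3}$$
Here $b^r\propto\sum_{i\ne r}b(i)K(i,r;\cdot)$ is the belief after a miss, chosen arbitrarily if $b(r)=1$. The function $V_m$ is convex in $b$ and nondecreasing in $u$, and $V_{m-1}\le V_m\le V_{m-1}+1$. Write $\underline V_m$ and $\overline V_m$ for its minimum and maximum over $b$.

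The *span* of $K$ is the supremum of $\overline V_m-\underline V_m$ over $m$, $u$ and $\nu$. We assume that the user knows a bound $\Lambda\ge R$ on it. Some such condition is needed, since otherwise one uninformed move can send the attacker to the only useful path forever.

**Lemma 1.** *The span is at most*

1. *$1/\epsilon$, if every entry of $K$ is at least $\epsilon$;*
2. *$1$, if $K(i,r;\cdot)$ depends only on $r$;*
3. *$2(\tau+R)$, if $K(i,r;\cdot)=P(i,\cdot)$ and the mixing time is $\tau$;*
4. *$t_{\rm hit}+1$, if $K(i,r;\cdot)=P(i,\cdot)$ and all expected hitting times of $P$ are at most $t_{\rm hit}$.*

### B. Approximating the Attacker and the Success Rates

**Attacker Models.** Consider the class of kernels allowed by the theorem in question. Divide its parameter cube into cells of side $1/(4RT^2)$, and keep one member of the class from each cell that contains one. The resulting set $\Theta$ has $\log|\Theta|=\tilde O(R^2)$ for separable kernels and $\tilde O(R^3)$ for general ones.

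Every kernel in the class is within total variation $T^{-2}$, row by row, of a member of $\Theta$. This replacement changes the expected reward of any strategy by at most $1$. We therefore assume that the true kernel $K$ lies in $\Theta$.

**Success Rates.** Time is divided into blocks of $H$ slots, the last possibly shorter. At the start of a block, fit ridge regression to all earlier misses. Let $U(r,x)$ be $\langle\phi(r,x),\hat w\rangle+\alpha\|\phi(r,x)\|_{\Sigma^{-1}}$, clipped to $[0,1]$, and put $u(c,r)=\max_{x\in\mathcal X_r(c)}U(r,x)$. Let $\hat\nu$ be the empirical law of the earlier network states, arbitrary in the first block.

### C. RenewalUCB

A hit reveals the target, so the algorithm organizes its data into *runs* that start just after a hit.

**Algorithm 1 (RenewalUCB).** The inputs are $H$ and a probing rate $\gamma$. Put $\beta=\log(|\Theta|T)$. In each block, of length $H'$, do the following.

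1. Compute $U$, $u$ and $\hat\nu$.
2. Keep the models in $\Theta$ whose log-likelihood on the runs of earlier blocks is within $\beta$ of the maximum. Among them, choose $\theta$ to maximize $\underline V_{H'}$ under $(\theta,u,\hat\nu)$.
3. **Search.** Play uniformly random paths until a hit occurs.
4. **Run.** After a hit on path $i$, start from the belief $\theta(i,i;\cdot)$. In each slot:
   - With probability $\gamma$, *probe*: play a uniformly random path and end the run.
   - Otherwise play the maximizer in (3) under $(\theta,u,\hat\nu)$, with horizon equal to the rest of the block and fixed tie-breaking. A hit ends the run. After a miss, update the belief, and *abort* the run if $\theta$ gives its sequence of misses probability below $1/T$.
5. If the run ended with a hit, go to step 4. Otherwise go to step 3.

The end of the block ends any search or run. In every slot, the allocation maximizes $U(r_t,\cdot)$ over $\mathcal X_{r_t}(c_t)$.

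**Plans.** The *plan* of a run is $a=(a_0;a_1,\dots,a_m)$. Here $a_0$ is the path just hit, and $a_1,\dots,a_m$ are the paths that the run would play if it met no hit and no probe. The plan is determined by the past and by the network states, which the attacker does not see.

For a plan executed without probes, let $f_t$ be the probability of a first hit in its slot $t$. Let $S_t=1-\sum_{s\le t}f_s$ be the survival probability. Unprimed quantities refer to $K$, and primed quantities to a model $\theta$. Define
$$\Delta(a,\theta)=\sum_{t\le m}|f_t-f'_t|.$$
Let $\mathsf H^2(a,\theta)=1-\sum_o\sqrt{p(o)p'(o)}$ be the squared Hellinger distance between the two laws of the run's outcome $o$. The outcome records when and how the run ended, including the path and result of a probe. Its likelihood depends only on the executed part of the plan.

### D. Regret Analysis

Write $\Delta_p$ for the value of $\Delta$ at the plan and model of run $p$.

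**Lemma 2.** *With probability at least $1-2/T$, step 2 always keeps $K$, and every kept $\theta$ satisfies $\sum\mathsf H^2(a,\theta)\le2\beta$, where the sum is over the runs of earlier blocks.*

**Lemma 3.** *If $H\le\lceil\sqrt T\rceil$, then*
$$\mathrm{Regret}(T)=\tilde O\Big(\mathcal A_T+\Lambda\Big(\frac TH+\gamma T+\mathbb E\sum_p\Delta_p\Big)\Big).$$

Lemma 2 controls the error on past plans, while Lemma 3 needs the error on the next one. The following notion connects the two. Let $\delta(a,\theta)\in[0,2]$ be any discrepancy. An *$\varepsilon$-ladder* is a sequence of at most $T$ pairs $(a^p,\theta_p)$, with plans of length at most $H$ and $\theta_p\in\Theta$, such that for every $p$
$$\delta(a^p,\theta_p)\ge8\varepsilon,\qquad\sum_{l<p}\delta(a^l,\theta_p)^2\le\varepsilon^2 .$$
We say that $\delta$ has *ladder length at most $D$*, where $D\ge1$, if no $\varepsilon$-ladder with $\varepsilon\in[1/T,1]$ is longer than $D$.

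**Lemma 4.** *Let $\delta$ have ladder length at most $D$. Suppose the model of each block has $\sum\delta^2\le\beta'$ over the runs of earlier blocks, where $\beta'\ge1$. Then, after removing $O(DH\log T)$ runs, the remaining runs satisfy $\sum_p\delta_p^2=O(D\beta'\log T)$.*

**Lemma 5.** *If all models in $\Theta$ are separable with mixing time $\tau$, then $\Delta$ has ladder length $\tilde O(R^2\tau^3)$.*

**Theorem 1.** *Let the attacker be separable with mixing time $\tau$ and span at most $\Lambda$, where $\tau$ and $\Lambda\ge R$ are known. With $\gamma=0$ and $H=\lceil\sqrt{T/\tau^3}\rceil$, RenewalUCB satisfies*
$$\mathrm{Regret}(T)=\tilde O\big(\Lambda R^2\tau^{3/2}\sqrt T+\mathcal A_T\big).$$

**Theorem 2.** *Let the attacker be any first-order attacker with span at most a known $\Lambda\ge R$. With $H=\lceil(T/R^7)^{1/3}\rceil$ and $\gamma=1/(2H)$, RenewalUCB satisfies*
$$\mathrm{Regret}(T)=\tilde O\big(\Lambda R^{7/3}T^{2/3}+\mathcal A_T\big).$$

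**Remark:** The stationary Markov attacker of [1] has $\rho=0$, $C=P$, $\tau=1$ and entries at least $0.15$. The following attacker has $\rho=1$, $Q=C=I$ and $\tau=1$. By Lemma 1, one algorithm with $\Lambda=7$ handles both on the four-path network of [1], with regret $\tilde O(\sqrt T+\mathcal A_T)$. Theorem 1 uses no probes, and its search slots play no part in estimating the attacker. Theorem 2 needs no mixing, so by Lemma 1(4) it also covers periodic sweeps.

## VI. Lower Bounds

The next theorem shows that neither exponent can be reduced. Its instances have one network state, one allocation per path and known success rates, so all the difficulty comes from the attacker.

**Theorem 3.** *For all sufficiently large $T$ and every algorithm, each of the following families contains an instance with the stated regret.*

1. *Separable attackers with $R=2$, $\tau=1$ and span at most $1$: regret $\Omega(\sqrt T)$.*
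2. *First-order attackers with $R=O(\log T)$ and all transition probabilities $\Omega(1/\log^2T)$, hence span $O(\log^2T)$: regret $\Omega(T^{2/3}/\log^2T)$.*
3. *Attackers on three paths that ignore the user, whose target is a function of a hidden Markov chain with $O(\log T)$ states that restarts with probability $\Omega(1/\log T)$ per slot: regret $\Omega(T/\log^2T)$.*

In part 3 the benchmark knows the chain's law but does not see its state. In parts 2 and 3 the stated size parameters are polylogarithmic in $T$, so polynomial factors in them cannot compensate for a smaller exponent.

## VII. Conclusion

Against a separable attacker with bounded span and mixing time, a user can learn to route and allocate qubits almost as well as the best informed strategy, at a square-root cost. The optimal exponent rises to $2/3$ when the target and the user's path may interact during a miss. It rises to $1$ when a hit no longer reveals the attacker's memory. We have not optimized the polynomial factors, and we do not know whether Theorem 1 holds without mixing. Step 2 enumerates models and solves POMDPs, so a practical implementation also remains open.

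## Appendix

### A. Proof of Lemma 1

(1) After one slot, every belief has entries at least $\epsilon$. For any $b'$, it can therefore be written as $\epsilon b'+(1-\epsilon)b''$. Convexity gives $\overline V_m\le\overline V_{m+1}\le1+\epsilon V_m(b')+(1-\epsilon)\overline V_m$, which rearranges to the claim.

(2) The two successor beliefs in (3) coincide and do not depend on $b$. Only the immediate reward depends on $b$.

(3) Suppose the user waits $\tau$ slots and then plays uniformly until it is hit, in slot $\sigma$. Then $\sigma$ is independent of the targets and has mean $\tau+R$. Continuing optimally earns $\mathbb E V_{(m-\sigma)_+}(P(j_\sigma,\cdot))$. No strategy earns more than this plus $\mathbb E\sigma$, even if it is told $j_\sigma$. Given $\sigma$, the laws of $j_\sigma$ from two initial beliefs are within total variation $1/2$. So the largest span $\Lambda_m$ over horizons up to $m$ satisfies $\Lambda_m\le\tau+R+\Lambda_m/2$.

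(4) By convexity, $\overline V_m\le1+V_{m-1}(P(j,\cdot))$ for some $j$. From any belief, play $j$ until it is hit and then continue optimally. This earns at least $V_{m-1}(P(j,\cdot))-t_{\rm hit}$. ∎

### B. Proof of Lemma 2

Condition on all network states, so that each plan is known when its run starts. Let $\mathcal L_\theta$ be the cumulative log-likelihood. Both
$$\exp(\mathcal L_\theta-\mathcal L_K)\quad\text{and}\quad\exp\Big(\tfrac12(\mathcal L_\theta-\mathcal L_K)+\sum\mathsf H^2(a,\theta)\Big)$$
are nonnegative supermartingales over the runs. For the second, use $\mathbb E\sqrt{p'/p}\le1-\mathsf H^2\le e^{-\mathsf H^2}$.

By Ville's inequality and a union bound, with probability at least $1-2/T$ both stay below $e^\beta$ for every $\theta$. The first bound shows that $K$ is kept. A kept $\theta$ has $\mathcal L_\theta\ge\mathcal L_K-\beta$, so the second bound gives $\sum\mathsf H^2\le3\beta/2$. ∎

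### C. Proof of Lemma 3

*Optimism.* Let $u^*(c,r)=\max_{x\in\mathcal X_r(c)}h_r(x)$. In a block of length $H'$, the benchmark earns at most $\overline V_{H'}$ under $(K,u^*,\nu)$ in conditional expectation.

As $c$ varies, the maximum in (3) ranges over an interval of length at most $1$. By induction, replacing $\nu$ with $\hat\nu$ changes $V_{H'}$ by at most $H\|\nu-\hat\nu\|_1$. On the events of (1) and Lemma 2, we have $u\ge u^*$ and $K$ is kept. Hence
$$\overline V_{H'}(K,u^*,\nu)\le\underline V_{H'}(\theta,u,\hat\nu)+\Lambda+H\|\nu-\hat\nu\|_1 .\tag{4}$$
Failure of these events costs $O(1)$ in total expectation.

*Collecting the promised value.* From now on, values refer to $(\theta,u,\hat\nu)$. When $n$ slots remain in the block, define a potential $\Psi$. It equals $V_n(b)$ during a run with current belief $b$, and $\underline V_n$ during a search. It starts at $\underline V_{H'}$ and ends at $0$.

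A search slot lowers $\Psi$ by at most $1$, and a probe lowers it by at most $\Lambda+1$. An abort causes an additional drop of at most $\Lambda$.

Consider any other slot of a run. Let $\lambda_t=f_t/S_{t-1}$ and $\lambda'_t=f'_t/S'_{t-1}$ be its true and predicted hit probabilities. The hit and miss branches of (3) differ in value by at most $\Lambda+1$. So the expected drop of $\Psi$, before any abort, is at most the expectation of
$$u(c_t,r_t)\mathbf 1\{\text{miss}\}+(\Lambda+1)|\lambda_t-\lambda'_t|+\|\nu-\hat\nu\|_1 .\tag{5}$$

Now condition on the past of the run and on all network states. Its slot $t$ is reached with probability at most $S_{t-1}$, and
$$S_{t-1}|\lambda_t-\lambda'_t|\le|f_t-f'_t|+\lambda'_t\,|S_{t-1}-S'_{t-1}| .$$
We have $|S_{t-1}-S'_{t-1}|\le\Delta_p$. The abort rule gives $S'_{m-1}\ge1/T$, so $\sum_t\lambda'_t\le1+\log T$. The expected sum of $|\lambda_t-\lambda'_t|$ over the run is therefore at most $(2+\log T)\Delta_p$.

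The run aborts with probability at most $\Delta_p+1/T$. The expected number of probes is at most $\gamma T$. Each search follows a block start, a probe or an abort, and has expected length at most $R\le\Lambda$. Finally, the expected sum of $H\|\nu-\hat\nu\|_1$ over blocks is $O(H+\sqrt{|\mathcal C|T})$.

Summing (4) and (5) now proves the stated bound for $\mathrm{OPT}-\mathbb E\sum_tu(c_t,r_t)\mathbf 1\{\text{miss}\}$.

*Allocations.* It remains to bound $\sum_t(U(r_t,x_t)-h_{r_t}(x_t))\mathbf 1\{\text{miss}\}$. The determinant of $\Sigma$ more than doubles in at most $2\Gamma$ blocks, which cost at most $2\Gamma H$ in total. In the other blocks, on the event (1), each term is at most $2\sqrt2\,\alpha\|\phi_t\|_{\Sigma_t^{-1}}$. By Cauchy–Schwarz these terms sum to at most $4\alpha\sqrt{\Gamma T}$. Both amounts are $\tilde O(\mathcal A_T)$. ∎

### D. Proof of Lemma 4

Call a run *fresh* if the earlier runs of its own block have $\sum\delta_p^2\le\beta'$. The model of a fresh run then has $\sum\delta^2\le2\beta'$ over all earlier runs.

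Fix $\varepsilon\in[1/T,1]$ and take $\lceil2\beta'/\varepsilon^2\rceil$ empty lists. Go through the fresh runs with $\delta_p\ge8\varepsilon$ in order. Append each to a list whose current members contribute at most $\varepsilon^2$ under that run's model. Such a list exists by averaging.

Every list is an $\varepsilon$-ladder, so there are at most $3D\beta'/\varepsilon^2$ such runs. Those with $\delta_p<16\varepsilon$ contribute $O(D\beta')$ to $\sum\delta_p^2$. Sum over $\varepsilon=2^i/T$, and note that runs with $\delta_p<8/T$ contribute $O(1)$. The fresh runs thus have $\sum\delta_p^2=O(D\beta'\log T)$.

If a block contains a run that is not fresh, its fresh runs contribute more than $\beta'$. So there are $O(D\log T)$ such blocks, each with at most $H$ runs. ∎

### E. Proof of Lemma 5

We first record a standard determinant argument.

**Fact.** *Let $n\le T$ and $\kappa\ge1$. For $p\le n$, let $v_p\in\mathbb R^d$ and linear maps $L_p$ satisfy $\|v_p\|_2\le Z$ and $\|L_pv\|_1\le Z\|v\|_2$ for all $v$. If*
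$$\|L_pv_p\|_1\ge\varepsilon/2\quad\text{and}\quad\sum_{l<p}\|L_lv_p\|_1^2\le\kappa^2\varepsilon^2\quad\text{for all }p,$$
*then $n\le16d\kappa^2\log(1+TZ^4/\varepsilon^2)$.*

To prove it, put $y_p=L_p^\top\mathrm{sign}(L_pv_p)$ and $\Omega_p=(\varepsilon/Z)^2I+\sum_{l<p}y_ly_l^\top$. Then $\|y_p\|_2\le Z$, $\langle y_p,v_p\rangle\ge\varepsilon/2$ and $\|v_p\|_{\Omega_p}^2\le2\kappa^2\varepsilon^2$. By Cauchy–Schwarz, $\|y_p\|^2_{\Omega_p^{-1}}\ge1/(8\kappa^2)$. So $\log\det\Omega_p$ grows by at least $1/(16\kappa^2)$ per step, while its total growth is at most $d\log(1+TZ^4/\varepsilon^2)$.

*Step 1: a virtual attacker and its renewal equation.* Fix a separable model and a plan of length $m$. Put $A=(1-\rho)P$ and $B=\rho Q$. Consider a virtual attacker that starts from $C(a_0,\cdot)$ and moves by $A(i,\cdot)+B(a_t,\cdot)$ after every slot $t$, *including after hits*. It agrees with the real attacker up to the first hit, so it has the same first-hit law $f$.

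Let $g_t$ be its probability of a hit in slot $t$. For $s\le t$, let $G_{st}$ be that probability when it starts from $a_s$ in slot $s$. Put $G_{st}=0$ for $s>t$. Since the transition is additive,
$$\begin{aligned}g_t&=(CA^{t-1})(a_0,a_t)+\sum_{k=1}^{t-1}(BA^{t-1-k})(a_k,a_t),\\G_{st}&=A^{t-s}(a_s,a_t)+\sum_{k=s}^{t-1}(BA^{t-1-k})(a_k,a_t).\end{aligned}\tag{6}$$

Decomposing by the first hit gives $g=fG$, with $f$ and $g$ as row vectors. Decomposing by the next hit gives $G=I+FG$, where $F_{st}$ is the probability that the next hit after $s$ occurs at $t$. Thus $G^{-1}=I-F$, whose rows have $\ell_1$ norm at most $2$.

Now insert the *true* first-hit law into the renewal equation of a model $\theta$. The residual has two expressions:
$$e:=fG'-g'=(f-f')G'=f(G'-G)-(g'-g).\tag{7}$$
The expression $(f-f')G'$ gives
$$\tfrac12\|f-f'\|_1\le\|e\|_1\le\Big(\max_s\sum_tG'_{st}\Big)\|f-f'\|_1 .\tag{8}$$
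The last expression in (7) is linear in the differences $G'-G$ and $g'-g$, with coefficients that do not depend on $\theta$.

*Step 2: the residual has low dimension.* The rows of $A$ have equal sums, so $A$ preserves zero-sum vectors. By Definition 1, $A^\tau$ shrinks their $\ell_1$ norm by a factor of at least $2$. Hence two laws of the virtual target in one slot lead, $k$ slots later, to hit probabilities that differ by at most
$$2^{-\lfloor k/\tau\rfloor}.\tag{9}$$

Let $M=\tau\lceil\log_2(8T^3)\rceil$. Let $\psi(\theta)\in[0,1]^d$ list the entries of $A^k$, $BA^k$ and $CA^k$ for $0\le k\le M$, so that $d=3R^2(M+1)$.

Replace $G_{st}$ by $G_{t-M,t}$ when $t-s>M$, and replace $g_t$ by $G_{t-M,t}$ when $t-1>M$. By (9), each replacement errs by at most $1/(8T^3)$. By (6), every entry is now a sum of at most $M+1$ coordinates of $\psi$, selected by the plan. So (7) yields a linear map $L$, depending only on the plan and on $K$, with
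$$\|e-L(\psi(\theta)-\psi(K))\|_1\le\frac1{2T^2},\qquad\|Lv\|_1\le2T(M+1)\|v\|_2 .\tag{10}$$

*Step 3: bounding the row sums.* We claim that
$$S'_{m-1}\ge1/T\quad\Longrightarrow\quad\max_s\sum_tG'_{st}\le\kappa:=13\tau(1+\log_2T).\tag{11}$$
Let $X$ count the virtual hits under $\theta$ in an interval $I$ of slots, from an arbitrary law at the start of $I$. The bounds (9) sum to $2\tau$ over $k\ge0$. Hence $|\mathbb EX-\sum_{t\in I}g'_t|\le2\tau$, and
$$\operatorname{Var}X\le2\sum_{s\in I}\Pr(\text{hit at }s)\sum_{t\in I,\,t\ge s}\big|G'_{st}-\Pr(\text{hit at }t)\big|\le4\tau\,\mathbb EX .$$
If $\sum_{t\in I}g'_t\ge10\tau$, then $\mathbb EX\ge8\tau$, and Chebyshev's inequality gives $\Pr(X=0)\le1/2$.

Split $[1,m-1]$ greedily into $J$ intervals with $g'$-mass in $[10\tau,10\tau+1]$ and a remainder of mass below $10\tau$. The Markov property gives $S'_{m-1}\le2^{-J}$, so $J\le\log_2T$. Therefore $\sum_{t\le m}g'_t\le11\tau(J+1)$. Each row sum of $G'$ exceeds this by at most $2\tau$, which proves (11).

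*Step 4: cutting plans at the scale of the ladder.* A model need not satisfy the hypothesis of (11) on a plan designed for another model. We enforce it by a cut that depends only on $K$ and $\varepsilon$.

Take an $\varepsilon$-ladder for $\Delta$. Since $\Delta\le2$, we have $\varepsilon\le1/4$. Cut each plan after the first slot with $S_t\le2\varepsilon$, if there is one. Let $\bar m$ be the new length, so that $S_{\bar m-1}>2\varepsilon$. Let $\bar\Delta\le\Delta$ be the discrepancy on the cut plan. When a cut occurs, the discarded slots contribute at most $S_{\bar m}+S'_{\bar m}\le4\varepsilon+\bar\Delta$. In all cases,
$$\Delta\le2\bar\Delta+4\varepsilon .$$

Let $L_p$ be the map in (10) for the $p$-th cut plan, and put $v_p=\psi(\theta_p)-\psi(K)$. For the pair $(a^p,\theta_p)$ we have $\bar\Delta\ge2\varepsilon$. So (8) and (10) give $\|L_pv_p\|_1\ge\varepsilon/2$.

For $l<p$ we have $\Delta(a^l,\theta_p)\le\varepsilon$, so on that cut plan $S'_{\bar m-1}\ge\varepsilon\ge1/T$. By (8), (10) and (11),
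$$\|L_lv_p\|_1\le\kappa\,\Delta(a^l,\theta_p)+\frac1{2T^2}.$$
Hence $\sum_{l<p}\|L_lv_p\|_1^2\le4\kappa^2\varepsilon^2$. The Fact, applied with $2\kappa$, bounds the length of the ladder by $\tilde O(d\kappa^2)=\tilde O(R^2\tau^3)$. ∎

### F. Proof of Theorem 1

The bound is trivial if $T<\tau^3$, so assume otherwise. Without probes, $\Delta$ is at most twice the total variation distance between the outcome laws. Hence $\Delta^2\le8\mathsf H^2$.

On the event of Lemma 2, apply Lemma 4 with $\beta'=16\beta=\tilde O(R^2)$ and with $D=\tilde O(R^2\tau^3)$ from Lemma 5. There are at most $T$ runs, so Cauchy–Schwarz gives
$$\sum_p\Delta_p=\tilde O\big(\sqrt{TD\beta'}+DH\big)=\tilde O\big(R^2\tau^{3/2}\sqrt T\big).$$
The complementary event adds $O(1)$ to the expectation. Since $T/H\le\tau^{3/2}\sqrt T$, Lemma 3 completes the proof. ∎

### G. Proof of Theorem 2

Assume $T\ge R^7$, since otherwise the bound is trivial. For a plan, let $z_t(j)$ be the probability of no hit before slot $t$ and of target $j$ in slot $t$. Then
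$$z_1=K(a_0,a_0;\cdot),\qquad z_{t+1}=z_tM_{a_t},\qquad f_t=z_t(a_t),$$
where $M_r(i,\cdot)=\mathbf 1\{i\ne r\}K(i,r;\cdot)$. Define
$$e_1=z_1-z'_1,\qquad e_{t+1}=z_t(M_{a_t}-M'_{a_t}),\qquad N=\sum_{t\le m}\|e_t\|_1,\qquad\ell=\sum_{t\le m}S_{t-1}\ge1 .$$

We have $z_{t+1}-z'_{t+1}=e_{t+1}+(z_t-z'_t)M'_{a_t}$. A unit mass inserted in any slot has total first-hit probability at most $1$ under $\theta$. These two facts give
$$\Delta\le N\le2\sum_t\|z_t-z'_t\|_1 .$$

Put $\delta=\min\{1,N/\sqrt\ell\}$, so that $\Delta\le2\sqrt\ell\,\delta$. The quantity $N/\sqrt\ell$ is the $\ell_1$ norm of a linear function of $K-\theta\in\mathbb R^{R^3}$, with coefficients that do not depend on $\theta$. In an $\varepsilon$-ladder for $\delta$ we have $\varepsilon\le1/8$, so the terms with $l<p$ are not clipped. The Fact gives ladder length $D=\tilde O(R^3)$.

Let $\chi^2=\sum_t\|\sqrt{z_t}-\sqrt{z'_t}\|_2^2$. A run ends in slot $t$ with a probe that is hit on path $j$ with probability $(1-\gamma)^{t-1}(\gamma/R)z_t(j)$. Since $(1-\gamma)^H\ge1/2$, we get $\chi^2\le8RH\,\mathsf H^2$. Cauchy–Schwarz gives $\sum_t\|z_t-z'_t\|_1\le\chi(2\sqrt\ell+\chi)$, and hence $\delta\le6\chi$.

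On the event of Lemma 2, Lemma 4 thus applies with $\beta'=O(RH\beta)=\tilde O(R^4H)$. A run has conditional expected length at least $\ell/2$, so $\mathbb E\sum_p\ell_p\le2T$. Therefore
$$\mathbb E\sum_p\Delta_p=\tilde O\big(\sqrt{TD\beta'}+DH\big)=\tilde O\big(\sqrt{R^7HT}+R^3H\big).$$
Substituting $H$ and $\gamma$ into Lemma 3 proves the theorem. ∎

### H. Proof of Theorem 3

*Part 1.* Take two perfect paths and i.i.d. targets with $\Pr(j_t=1)=\frac12\pm\epsilon$, where $\epsilon=1/(8\sqrt T)$. The two laws of the history have Kullback–Leibler divergence at most $11\epsilon^2T<1/2$, so they are within total variation $1/2$. Under one of them, the user takes the worse path in at least $T/4$ slots in expectation. Each such slot costs $2\epsilon$.

*Part 2.* Let $L=\lceil\log_2T\rceil$ and $q=L+1$. The paths are pairs $(k,b)$ of a *stage* $k\in[q]$ and a bit $b$. The two *good* paths $(q,0)$ and $(q,1)$ have success rate $1$, and all others have rate $0$.

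Fix a secret $\sigma\in\{0,1\}^L$ and $\epsilon\in[0,1/4]$. The first target is uniform. After each slot, the attacker jumps to a uniform target with probability $1/q$. Otherwise it moves as follows.

- From $(k,b)$ with $k<q$, it goes to stage $k+1$. It keeps the bit if the user played $(q,\sigma_k)$, and draws a fair bit otherwise.
- From stage $q$, it goes to stage $1$ and draws a bit that equals $1$ with probability $\frac12+\epsilon$.

Every transition probability is at least $1/(2q^2)$. The stages and jumps do not depend on the user, and the stage is uniform in every slot. We reveal them to the learner, which can only help it.

Call a slot *live* if its bit is the biased bit drawn on entering stage 1, kept ever since. Given the learner's history, the bit has bias $\epsilon$ in a live slot and is fair otherwise. This is because the user learns about the bit only by playing a path of the current stage, after which the bit is discarded.

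Let $N_0$ count plays of paths that are not good. Let $N_\sigma\le T/q$ count live slots at stage $q$. The learner's expected reward is at most
$$T-\frac T{2q}-\frac12\mathbb EN_0+\epsilon\,\mathbb EN_\sigma .\tag{12}$$

Now consider the strategy that repeats the good paths with bits $\sigma_1,\dots,\sigma_L,0$. Any $q$ consecutive plays contain the same number of ones, so it plays bit $0$ in every live slot at stage $q$. Each repetition after the first ends in such a slot with probability $q^{-1}(1-1/q)^q\ge1/(4q)$. Hence
$$\mathrm{OPT}\ge T-\frac T{2q}+\frac{\epsilon T}{5q^2}.\tag{13}$$

When $\epsilon=0$, the law $\mathbb P_0$ of the learner's history does not depend on $\sigma$. If $\mathbb E_0N_0\ge T^{2/3}/(100q^2)$, then (12) and (13) prove the claim on that instance.

Otherwise, since $\sum_\sigma N_\sigma\le T$, we can choose $\sigma$ with $\mathbb E_0N_\sigma\le1$. Take $\epsilon=T^{-1/3}$. The conditional laws of the observations differ only in slots counted by $N_0$ or $N_\sigma$, so
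$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)\le3\epsilon^2(\mathbb E_0N_0+1)\le\frac1{32q^2}.$$
By Pinsker's inequality the total variation is at most $1/(8q)$. Thus $\mathbb E_\sigma N_\sigma\le1+T/(8q^2)$. By (12) and (13), the regret is at least $T^{2/3}/(20q^2)$.

*Part 3.* Take three perfect paths, $L=\lceil4\log T\rceil$, $q=L+1$ and a secret $\sigma\in\{1,2,3\}^L$. The attacker starts at stage 1 and advances one stage per slot. It returns to stage 1 with probability $1/q$ after each slot, and always after stage $q$.

At stages $k\le L$ the target is uniform. The attacker records the parity of the number of these stages, in the current cycle, at which the target equals $\sigma_k$. At stage $q$ it attacks path 3 with probability $1/3$. Otherwise it attacks path 1 if the parity is even and path 2 if it is odd. This needs at most $6q$ states.

An informed strategy divides time into windows of $q$ slots. In each window it plays $\sigma$, and then plays path 2 if it was hit an even number of times and path 1 otherwise. If the window coincides with a cycle, its last slot succeeds for certain. This has probability at least $1/(eq)$.

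Slots at stages $k\le L$ succeed with probability $2/3$. In any other slot at stage $q$, the path played is fixed in advance and the parity has bias $3^{-L}$, so the success probability is at least $2/3-3^{-L}$. Hence $\mathrm{OPT}\ge2T/3+\Omega(T/q^2)$.

Reveal the stages to the learner. Call a cycle *exposed* if, at each stage $k\le L$, the learner either was hit or played $\sigma_k$. A miss on a path other than $\sigma_k$ leaves the target equal to $\sigma_k$ with conditional probability $1/2$. So in a cycle that is not exposed, the parity is conditionally fair and the last target is conditionally uniform.

Until the first exposed cycle, the history therefore has the same law as under i.i.d. uniform targets. Under that law, with $\sigma$ uniform and independent, a complete cycle is exposed with probability $(\frac13+\frac23\cdot\frac13)^L\le T^{-2}$. So for some $\sigma$ the two laws are within total variation $1/T$, and the learner earns at most $2T/3+1$ in expectation. ∎

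## References

[1] Y. Huang, L. Wang and J. Xu, "Quantum entanglement path selection and qubit allocation via adversarial group neural bandits," arXiv:2411.00316, 2024.

[2] S. Shi and C. Qian, "Concurrent entanglement routing for quantum networks: Model and designs," *SIGCOMM*, 2020.

[3] B. Bell, I. G. Mendoza Estrada, A. Trügler and P. Erker, "When routes run out: Adversarial co-learning and explainable robustness in quantum repeater networks," arXiv:2607.09378, 2026.

[4] S. M. Pollock, "A simple model of search for a moving target," *Operations Research*, 1970.

[5] R. Arora, O. Dekel and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," *ICML*, 2012.

[6] R. Ortner, D. Ryabko, P. Auer and R. Munos, "Regret bounds for restless Markov bandits," *ALT*, 2012.

[7] X. Zhou, Y. Xiong, N. Chen and X. Gao, "Regime switching bandits," arXiv:2001.09390, 2020.

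[8] Y. Xiong, N. Chen, X. Gao and X. Zhou, "Sublinear regret for learning POMDPs," arXiv:2107.03635, 2021.

[9] A. Russo, A. M. Metelli and M. Restelli, "Achieving $\tilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models," *AISTATS*, 2025.

[10] Q. Liu, A. Chung, C. Szepesvári and C. Jin, "When is partially observable reinforcement learning not scary?" *COLT*, 2022.

[11] F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai, "Lower bounds for learning in revealing POMDPs," *ICML*, 2023.

[12] P. Bartlett and A. Tewari, "REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs," *UAI*, 2009.

[13] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

[14] E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," *STOC*, 2005.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

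[16] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.
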